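# Sharp Topology-aware Generalization of Decentralized SGD on Non-convex Non-smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case stability and generalization error of decentralized stochastic gradient descent (D-SGD) on non-convex losses with $(\alpha,L)$-Hölder gradients. The existing guarantee in this setting assumes that the difference between two coupled runs is Gaussian, and it contains terms that do not decay with the sample size $N$. We remove the assumption and prove dimension-free bounds on every communication graph. We also prove lower bounds of the same form on every graph. Once the number of iterations $T$ is at least 16 times the diameter, and under mild conditions on the step size $\eta$ and the gossip weights, the worst-case generalization error for $0<\alpha<1$ is

$$\Theta\Big(\frac{\eta T\sigma^2}{N}+\min\Big\{1,\frac Tn\Big\}L^{\frac2{1-\alpha}}(\eta T)^{\frac{1+\alpha}{1-\alpha}}\Big).$$

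Here $n$ is the local sample size and $\sigma^2$ bounds the second moment of the gradient at initialization. At earlier times the topology enters through the volumes of graph balls. The spectrum of the gossip matrix affects stability, but it is absent from the generalization rate.

## 1 Introduction

In D-SGD, each of $m$ workers takes stochastic gradient steps on its own data and averages its model with those of its neighbors (Lian et al., 2017). Zhu et al. (2022) studied how the communication graph affects generalization when the loss is neither convex nor smooth. They gave a stability bound of order $N^{-1}+m^{-1}+\lambda^2$ and a generalization bound of order

$$N^{-(1+\alpha)/2}+m^{-(1+\alpha)/2}+\lambda^{1+\alpha}+\phi_S,$$

where $1-\lambda$ is the spectral gap and $\phi_S$ is an empirical squared gradient norm.

These bounds assume that replacing one sample changes each local model by a Gaussian vector with bounded mean and variance. The hypothesis thus restricts the very quantity that a stability theorem estimates. Later analyses avoid it by requiring convexity or smoothness, which leaves the following question.

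> **Question.** *How well does D-SGD generalize on a given graph when the gradient is only Hölder continuous?*

We answer it with upper and lower bounds.

- **Stability and generalization without a Gaussian hypothesis.** Theorems 1 and 4 hold for every gossip matrix and every step size sequence. Besides Hölder continuity, they need only a moment bound at the initial point. They cover the consensus model and the local models, and they involve neither the dimension nor $\phi_S$.
- **Tightness on every topology.** Theorem 6 attains every term of these bounds, up to constant factors in its value and in the radius of the balls involved. The hard instances use i.i.d. data and one loss shared by all workers.
- **An improvement for smooth losses.** Proposition 5 replaces $m$ in the non-convex bound of Le Bars et al. (2024) by the size of a ball of radius about $\sqrt T$.

The closest work is Zhu et al. (2022), whose algorithm, stability notion and Hölder condition we keep. We know of no earlier lower bound for D-SGD in this setting.

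## 2 Related Work

Stability bounds for D-SGD build on Hardt et al. (2016) and Lei and Ying (2020). Richards and Rebeschini (2020) and Le Bars et al. (2024) obtain graph-independent bounds by propagating perturbations through the gossip matrix, a recursion we also use. The non-convex results of Sun et al. (2021), Le Bars et al. (2024) and Wang et al. (2026a) require a Lipschitz gradient. The non-smooth results of Zeng and Lei (2025) and Wang et al. (2026b) require convexity.

Several of our tools have precedents.

- Treating a Hölder gradient as an inexact Lipschitz gradient is familiar from Nesterov (2015). Park et al. (2022) derive generalization bounds from approximations of the gradient field.
- Lemma A.2 adapts a second-moment argument of Bousquet et al. (2020). Lei (2023) has a version for gradients.
- Recording samples in the iterates is used in lower bounds for centralized methods (Livni, 2024; Vansover-Hager et al., 2025). Abbe and Sandon (2020) make SGD emulate other algorithms.
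- Our random clustering is in the style of Călinescu et al. (2005). Lemma A.4 is a weighted form of a counting argument of Balliu et al. (2022).

## 3 Preliminaries

**Distributed learning.** The training set $S=(z_i)_{i\in[m]\times[n]}$ consists of $N=mn$ i.i.d. samples, and worker $k$ stores $z_{(k,1)},\dots,z_{(k,n)}$. For $w\in\mathbb R^d$, let $F(w)=\mathbb E_zf(w;z)$ and $F_S(w)=\frac1N\sum_if(w;z_i)$. The generalization error of an output $w$ is

$$\operatorname{gen}(w)=\mathbb E[F(w)-F_S(w)].$$

If $X$ is a function of $S$, then $X^{(i)}$ is its value after $z_i$ is replaced by an independent copy $z_i'$.

**Communication topology.** The gossip matrix $P$ is symmetric and stochastic, with positive diagonal. Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_m$, and its smallest positive entry is $p_{\min}$. Workers $k,l$ are adjacent if $P_{kl}>0$, and the graph may be disconnected. Let $B(k,r)$ be the closed graph ball of radius $r$ around $k$, and put

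$$v_k(r)=\frac{|B(k,r)|}m,\qquad V_s(r)=\frac1m\sum_kv_k(r)^s.$$

**Decentralized SGD.** Starting from $w_k^0=0$, the algorithm performs

$$w_k^{t+1}=\sum_lP_{kl}w_l^t-\eta_t\nabla f(w_k^t;z_{(k,\zeta_{k,t})}),\qquad 0\le t<T. \tag{1}$$

The indices $\zeta_{k,t}$ are uniform on $[n]$, independent over $t$, and independent of $S$. Workers may share them. We write $w_k=w_k^T$, and $\bar w=\frac1m\sum_kw_k$ is the consensus model.

**Assumption 1.** For some $\alpha\in[0,1)$ and $L>0$, each $f(\cdot;z)$ is differentiable and satisfies $\|\nabla f(w;z)-\nabla f(w';z)\|\le L\|w-w'\|^\alpha$. Moreover, $\mathbb E|f(0;z)|<\infty$ and $\mathbb E\|\nabla f(0;z)\|^2\le\sigma^2$.

For the non-negative losses of Zhu et al. (2022), the self-bounding property (Lei and Ying, 2020) allows $\sigma=2L^{1/(1+\alpha)}F(0)^{\alpha/(1+\alpha)}$. The gradient moment condition therefore adds nothing to their setting.

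We use the notation

$$\eta=\max_t\eta_t,\quad H=\sum_{t<T}\eta_t,\quad D=(LH)^{\frac1{1-\alpha}},\quad G=\sigma+\frac DH,\quad q=\min\Big\{1,\frac Tn\Big\}.$$

Note that $LD^\alpha=D/H$. The symbol $\lesssim$ hides an absolute constant unless stated otherwise.

## 4 Topology-aware Bounds for D-SGD

This section bounds the stability of D-SGD and then its generalization error. Both results come from splitting each local model into a stable part and a part of norm $O(D)$.

### 4.1 Algorithmic Stability of D-SGD

**Definition 1** (Zhu et al., 2022). The squared distributed on-average stability is

$$\operatorname{Stab}=\frac1{mN}\sum_k\sum_i\mathbb E\|w_k-w_k^{(i)}\|^2,$$

where both runs use the same indices $\zeta$.

**Theorem 1 (Stability).** *Under Assumption 1,*

$$\operatorname{Stab}\lesssim\frac{\eta^2\sigma^2\Lambda}N+qD^2V_1(T),\qquad \Lambda=\frac1m\sum_{j=1}^m\Big[\sum_{t<T}\lambda_j^{2t}+\frac1n\Big(\sum_{t<T}\lambda_j^t\Big)^2\Big].$$

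The first term is the direct effect of the replaced sample, which gossip dilutes. The second reflects that a Hölder gradient can amplify a minute perturbation to size $D$ at the workers it reaches.

**Corollary 2.** *Let $\lambda=\max_{j\ge2}|\lambda_j|$ and $\tau=\min\{T,(1-\lambda)^{-1}\}$. Under Assumption 1,*

$$\operatorname{Stab}\lesssim\frac{\eta^2\sigma^2}N\Big(\frac Tm+\frac{T^2}N+\tau+\frac{\tau^2}n\Big)+qD^2V_1(T).$$

Both statements are proved in Appendix A.2.

**Comparison with existing results.** Zhu et al. (2022) assume that $w_k^t-(w_k^t)^{(i)}$ is Gaussian, with squared mean norm at most $d\mu^2$ and coordinate variance at most $s^2$. Their term $O(\lambda^2+m^{-1})$ hides the factor $d(\mu^2+s^2)$, which by hypothesis already bounds $\operatorname{Stab}$. Theorem 1 involves only parameters of the problem and the algorithm. Unlike their bound, it grows with $H$. Section 5 shows that this growth is necessary without their hypothesis.

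### 4.2 Generalization Bounds of D-SGD

Multiplying a stability bound by a gradient bound gives a term of order $qGD$. The next lemma does better by exploiting cancellation among the sample gradients. Here $\|X\|_{L^2}^2=\mathbb E\|X\|^2$, with $\zeta$ held fixed.

**Lemma 3 (Generalization via a stable part and a small part).** *Let Assumption 1 hold and fix $\zeta$. Suppose $w_k=u_k+\delta_k$, where $u_k$ and $\delta_k$ depend only on the samples indexed by a fixed non-empty set $I_k\subseteq B(k,T)\times[n]$, and*

$$\|\delta_k\|\le4D,\qquad\|u_k\|_{L^2}\le2H\sigma,\qquad\sum_i\|u_k-u_k^{(i)}\|_{L^2}\le15H\sigma. \tag{2}$$

*For a probability vector $\pi$, put $\hat w=\sum_k\pi_kw_k$ and $\nu_k=\sum_{l\in B(k,2T)}\pi_l$. Then*

$$\big|\mathbb E_S[F(\hat w)-F_S(\hat w)]\big|\lesssim\frac1N\Big[H\sigma^2+\sum_k\pi_k\Big(GD\sqrt{|I_k|}+\frac{D^2}H|I_k|\nu_k^\alpha\Big)\Big].$$

The proof of Theorem 1 supplies such a decomposition, which leads to our main bound.

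**Theorem 4 (Generalization).** *Under Assumption 1,*

$$|\operatorname{gen}(\bar w)|\lesssim\frac{H\sigma^2}N+GD\sqrt{\frac qN}\,V_{1/2}(T)+\frac{qD^2}HV_{1+\alpha}(2T), \tag{3}$$

*and, for every worker $k$,*

$$|\operatorname{gen}(w_k)|\lesssim\frac{H\sigma^2}N+\frac{qD^2}Hv_k(T). \tag{4}$$

*On every graph, both errors are $O\big(H\sigma^2/N+qL^{2/(1-\alpha)}H^{(1+\alpha)/(1-\alpha)}\big)$.*

The proofs are in Appendix A.3.

**Remark 1.** With the other parameters fixed, (3) and (4) are $O(1/n)$, even on a disconnected graph. The terms $\lambda^{1+\alpha}$, $m^{-(1+\alpha)/2}$ and $\phi_S$ of the earlier bound do not appear.

### 4.3 Practical Implications

**Communication topology and generalization.** Table 1 evaluates the two graph parameters for $2\le T\le n$. In this range, Cauchy–Schwarz shows that $\Lambda$ is within a factor of two of $\frac1m\sum_{t<T}\operatorname{tr}P^{2t}$. The entries then follow from standard return probabilities.

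| Topology (uniform weights) | $\Lambda$ | $v_k(T)$ |
|---|---|---|
| No edges | $T$ | $1/m$ |
| Ring | $T/m+\sqrt T$ | $\min\{1,T/m\}$ |
| Square grid (torus) | $T/m+\log T$ | $\min\{1,T^2/m\}$ |
| Fully connected | $T/m+1$ | $1$ |

*Table 1. Orders of the graph parameters.*

The two columns move in opposite directions. Denser graphs have smaller $\Lambda$, which helps stability, but only the ball volumes enter the generalization error. Replacing $P$ by $(1-s)I+sP$ with $0<s<1$ multiplies $1-\lambda_2$ by $s$ and leaves (3) and (4) unchanged.

**Smooth losses.** Ball volumes also improve the known bound for $\alpha=1$.

**Proposition 5.** *Suppose each $f(\cdot;z)$ takes values in $[0,1]$, is $G_0$-Lipschitz, and has an $L$-Lipschitz gradient. Let $\eta_t\le\kappa/(L(t+1))$, $A=2\kappa G_0^2/L$ and $m_k=|B(k,\sqrt{2T\log(2mT^\kappa)})|$. Then*

$$|\operatorname{gen}(w_k)|\le\frac{1+1/\kappa}N\Big[A^{\frac1{1+\kappa}}(m_kT)^{\frac\kappa{1+\kappa}}+A\Big].$$

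Under the same assumptions, Le Bars et al. (2024) obtain the order $(mT)^{\kappa/(1+\kappa)}/N$. We always have $m_k\le m$, and on a ring $m_k=O_\kappa(\sqrt{T\log(mT)})$. The proof is in Appendix A.4.

## 5 Matching Lower Bounds

This section shows that every term in Theorems 1 and 4 is necessary.

**Theorem 6.** *For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. Take any $m,n,P,L,\sigma$, a constant step size $\eta$ and a horizon $T$ such that*

$$\eta^\alpha L\le\sigma^{1-\alpha},\qquad T\ge C_\alpha\log\log(16/p_{\min}).$$

*Then each of the following inequalities holds for some dimension, distribution and loss satisfying Assumption 1:*

$$\operatorname{Stab}\ge c_\alpha\Big[\frac{\eta^2\sigma^2\Lambda}N+qD^2V_1(T/16)\Big],$$

$$\operatorname{gen}(\bar w)\ge c_\alpha\Big[\frac{H\sigma^2}N+GD\sqrt{\frac qN}\,V_{1/2}(T/16)+\frac{qD^2}HV_{1+\alpha}(T/16)\Big],$$

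$$\operatorname{gen}(w_k)\ge c_\alpha\Big[\frac{H\sigma^2}N+\frac{qD^2}Hv_k(T/16)\Big]\quad\text{for any given }k.$$

*The loss can be taken non-negative, bounded and Lipschitz, with bounds depending only on $\alpha,L,\sigma,H$.*

The upper and lower bounds agree up to constants whenever $|B(k,2T)|\lesssim|B(k,T/16)|$ for all $k$. This holds on rings and grids for every $T$. It holds on any connected graph once $T$ is at least 16 times the diameter.

For example, take $P=\frac1m\mathbf 1\mathbf 1^\top$, fix $H$, and let $T=n=m\to\infty$. The worst-case stability stays above $c_\alpha D^2$, while $N^{-1}+m^{-1}+\lambda^2\to0$. So the stability rate of Zhu et al. (2022) fails without their Gaussian hypothesis.

The proof, in Appendix A.5, makes D-SGD run a message-passing protocol at a very small amplitude. The workers collect samples, elect local leaders, and adopt a code that lists the samples known to their leader. The loss then amplifies this code to size $D$ and rewards the samples it lists.

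## 6 Future Work

**Dimension and test risk.** The hard instances have very high dimension, and better rates may hold in fixed dimension. The lower bounds also leave out $\alpha\in\{0,1\}$ and varying step sizes. Finally, our results concern the worst-case gap between test and training loss. A sparse graph can still raise the test loss by slowing optimization, or raise the gap on a particular problem.

## 7 Conclusion

Hölder continuity and a moment bound at initialization suffice for dimension-free stability and generalization bounds for D-SGD. These bounds are tight on every graph in the sense of Theorem 6. The whole gossip spectrum enters the stability rate, whereas the generalization rate depends on the graph only through ball volumes.

## Appendix A: Proof

### A.1 Technical lemmas

Put $\tilde f(w;z)=F(w)-f(w;z)$. Its gradient is $(\alpha,2L)$-Hölder. Since $s^\alpha\le1+s$, for all $b\ge0$ and $\nu>0$ we have

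$$Lb^\alpha\le L(\nu D)^\alpha\Big(1+\frac b{\nu D}\Big)=\frac{\nu^\alpha D+\nu^{\alpha-1}b}H. \tag{5}$$

**Lemma A.1.** *There is a measurable field $g$ such that each $g(\cdot;z)$ is $H^{-1}$-Lipschitz, $g(0;z)=\nabla f(0;z)$, and $\|g-\nabla f\|\le2D/H$ everywhere.*

*Proof.* Let $\mathcal N\ni0$ be a maximal subset of $\mathbb R^d$ with pairwise distances at least $D$. On $\mathcal N$, the map $\nabla f(\cdot;z)$ has Lipschitz constant at most $LD^{\alpha-1}=1/H$. Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. Let $g(\cdot;z)$ be such an extension.

To make $g$ measurable in $z$, extend one point at a time along a fixed countable dense set, and then by continuity. At each point, choose the least-norm element of the non-empty compact convex set of admissible values.

Every $w$ lies within distance $D$ of $\mathcal N$. Hence the error is at most $D/H+LD^\alpha=2D/H$. ∎

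**Lemma A.2.** *Let $J$ be a fixed set of indices, and let $x=x(S)$ satisfy $\|x-x^{(i)}\|_{L^2}\le b_i$ for $i\in J$. Suppose $\|\nabla f(x;z)\|_{L^2}\le\Gamma$ for a fresh sample $z$. Then*

$$\Big\|\sum_{i\in J}\nabla\tilde f(x;z_i)\Big\|_{L^2}\le\Gamma\sqrt{|J|}+4L\sum_{i\in J}b_i^\alpha.$$

*Proof.* Let $X_i=\mathbb E_{z_i'}\nabla\tilde f(x^{(i)};z_i)$, and let $\mathbb E_j$ integrate out $z_j$. Since $x^{(i)}$ is independent of $z_i$, we have $\mathbb E_iX_i=0$ and $\|X_i\|_{L^2}\le\Gamma$. Hölder continuity and Jensen's inequality give

$$\|X_i-\nabla\tilde f(x;z_i)\|_{L^2}\le2Lb_i^\alpha,\qquad\|X_i-\mathbb E_jX_i\|_{L^2}\le2Lb_j^\alpha\quad(j\ne i).$$

The second bound uses that $(x^{(i)},(x^{(i)})^{(j)})$ has the law of $(x,x^{(j)})$. For $i\ne j$, the identities $\mathbb E_iX_i=\mathbb E_jX_j=0$ imply

$$\mathbb E\langle X_i,X_j\rangle=\mathbb E\langle X_i-\mathbb E_jX_i,\;X_j-\mathbb E_iX_j\rangle\le4L^2b_i^\alpha b_j^\alpha.$$

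Therefore $\|\sum_iX_i\|_{L^2}\le\Gamma\sqrt{|J|}+2L\sum_ib_i^\alpha$. The triangle inequality completes the proof. ∎

For a closed convex set $A$ and $\rho>0$, define the *gate*

$$\gamma_{A,\rho}(w)=\big(1-4\operatorname{dist}(w,A)^2/\rho^2\big)_+^2.$$

Its gradient is $16\rho^{-2}(1-4\operatorname{dist}(w,A)^2/\rho^2)_+(\operatorname{proj}_Aw-w)$. Since $w\mapsto w-\operatorname{proj}_Aw$ is 1-Lipschitz, this gradient has norm $O(1/\rho)$ and Lipschitz constant $O(1/\rho^2)$. On $A$ the gate equals 1 and has zero gradient. At distance at least $\rho/2$ from $A$, the gate and its gradient vanish.

**Lemma A.3.** *Let $A_j$ be finitely many closed convex sets at pairwise distance at least $\rho$. Suppose that on the $\rho/2$-neighborhood of $A_j$, the function $\psi_j$ satisfies $|\psi_j|\le K\rho$ and $\|\nabla\psi_j\|\le K$, and $\nabla\psi_j$ is $K/\rho$-Lipschitz. Then $\sum_j\gamma_{A_j,\rho}\psi_j$ has an $(\alpha,O(K\rho^{-\alpha}))$-Hölder gradient.*

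*Proof.* By the product rule, the gradient of each summand has norm $O(K)$ and Lipschitz constant $O(K/\rho)$ on the convex neighborhood. It vanishes on the boundary and outside, so both bounds hold globally. The open neighborhoods are disjoint, so any two points involve at most two summands. At distance $s$, the gradients therefore differ by $O(K\min\{1,s/\rho\})=O(K(s/\rho)^\alpha)$. ∎

**Lemma A.4.** *Order the workers uniformly at random, and call $l$ a center if it is first in $B(l,s)$. For any weights $\omega_l\ge0$, with $\max\emptyset=0$,*

$$\sum_j\mathbb E\max\{\omega_l:l\in B(j,2s)\text{ is a center}\}\ge\frac16\sum_l\omega_l.$$

*Proof.* By integrating over level sets, we may assume that $\omega$ is the indicator of a set $U$. Worker $l$ is a center with probability $p_l=1/|B(l,s)|$. Two distinct workers within distance $s$ are never both centers. For any other pair, that event has probability

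$$\frac{p_l+p_{l'}}{|B(l,s)\cup B(l',s)|}\le2p_lp_{l'}.$$

By the second-moment method, a set of total $p$-mass $\mu$ contains a center with probability at least $\mu/(1+2\mu)\ge\min\{1,\mu\}/3$.

Let $\mu_j$ and $\mu_j'$ be the masses of $U\cap B(j,s)$ and $U\cap B(j,2s)$, and let $Z=\sum_j\min\{1,\mu_j'\}$. Let $U_1$ consist of those $l\in U$ for which some $j\in B(l,s)$ has $\mu_j\ge1$. Each such $l$ has $\mu_l'\ge1$, so $|U_1|\le Z$. Also,

$$|U\setminus U_1|=\sum_{l\in U\setminus U_1}\sum_{j\in B(l,s)}p_l\le\sum_{j:\mu_j<1}\mu_j\le Z.$$

The left side of the claim is thus at least $Z/3\ge|U|/6$. ∎

### A.2 Algorithmic stability of D-SGD

***Proof of Theorem 1.*** Fix $\zeta$. Let $u_k^t$ follow (1) with the field $g$ of Lemma A.1 in place of $\nabla f$. Put $u_k=u_k^T$ and $\delta_k=w_k-u_k$. Both depend only on the samples indexed by

$$I_k=\{(j,\zeta_{j,t}):j\in B(k,T),\ t<T\},\qquad1\le|I_k|\le qNv_k(T). \tag{6}$$

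**(1) The small part.** Let $Y_t=\max_k\|w_k^t-u_k^t\|$. Lemma A.1 gives $Y_{t+1}+2D\le(1+\eta_t/H)(Y_t+2D)$. Since $\prod_t(1+\eta_t/H)\le e$, we obtain $\|\delta_k\|\le2(e-1)D\le4D$.

**(2) The stable part.** Let $U_t=\max_k\|u_k^t\|_{L^2}$. From $\|g(u;z)\|\le\|\nabla f(0;z)\|+\|u\|/H$, we get

$$U_{t+1}+H\sigma\le(1+\eta_t/H)(U_t+H\sigma).$$

Hence $U_t\le(e-1)H\sigma$, and $\|g(u_k^t;z)\|_{L^2}\le e\sigma$ for every $z\in\{z_i,z_i'\}$.

Fix $i=(j,h)$ and put $E_k^t=\|u_k^t-(u_k^t)^{(i)}\|_{L^2}$. Changing first the sample and then the iterate gives

$$E_k^{t+1}\le\sum_lP_{kl}E_l^t+\frac{\eta_t}HE_k^t+2e\sigma\eta_t\mathbf 1\{k=j,\ \zeta_{j,t}=h\}.$$

With $K_s=\prod_{t=s+1}^{T-1}(P+\frac{\eta_t}HI)$, this yields

$$E_k^T\le2e\sigma a_{k,i},\qquad a_{k,i}=\sum_{s<T}\eta_s\mathbf 1\{\zeta_{j,s}=h\}K_s(k,j).$$

The row sums of $K_s$ are at most $e$, so $\sum_ia_{k,i}\le eH$. Since $2e^2<15$, all three conditions in (2) hold. Moreover,

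$$\|w_k-w_k^{(i)}\|_{L^2}\le2e\sigma a_{k,i}+8D\,\mathbf 1\{i\in I_k\}. \tag{7}$$

**(3) Averaging over $\zeta$.** Independence over time gives

$$\sum_{k,i}\mathbb E_\zeta a_{k,i}^2=\Big(1-\frac1n\Big)\sum_s\eta_s^2\|K_s\|_F^2+\frac1n\Big\|\sum_s\eta_sK_s\Big\|_F^2. \tag{8}$$

The numbers $\eta_t/H$ sum to 1, so the $b$-th elementary symmetric polynomial of any subfamily is at most $1/b!$. Thus, entrywise,

$$0\le K_s\le\sum_{b=0}^{T-1-s}\frac{P^{T-1-s-b}}{b!}.$$

It follows that $\sum_sK_s\le e\sum_{t<T}P^t$ entrywise. Minkowski's inequality also gives $\sum_s\|K_s\|_F^2\le e^2\sum_{t<T}\|P^t\|_F^2$. Hence (8) is at most $e^2\eta^2m\Lambda$. Squaring (7), averaging, and using (6) proves the theorem. ∎

***Proof of Corollary 2.*** In the sum defining $\Lambda$, the term $j=1$ equals $T+T^2/n$. Every other term is at most $\tau+\tau^2/n$. ∎

### A.3 Generalization of D-SGD

***Proof of Lemma 3.*** Put $\hat u=\sum_l\pi_lu_l$ and $b_i=\sum_l\pi_l\|u_l-u_l^{(i)}\|_{L^2}$. If $l\notin B(k,2T)$, then $I_l\cap I_k=\emptyset$. Consequently,

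$$\sum_ib_i\le15H\sigma,\qquad\sum_{i\in I_k}b_i\le15H\sigma\nu_k. \tag{9}$$

Define

$$x_i=\hat u+\sum_{l:\,i\notin I_l}\pi_l\delta_l,\qquad x^k=\hat u+\sum_{l\notin B(k,2T)}\pi_l\delta_l.$$

Replacing $z_i$ changes $x_i$ only through $\hat u$, hence by at most $b_i$ in $L^2$. The same holds for $x^k$ when $i\in I_k$. Both vectors have $L^2$ norm at most $2H\sigma+4D$.

By (5) with $\nu=1$, we have $\|\nabla f(w;z)\|\le\|\nabla f(0;z)\|+(D+\|w\|)/H$. So $\|\nabla f(x^k;z)\|_{L^2}\le9G$. The supremum of $\|\nabla f(\cdot;z_i)\|$ over the segment $[x_i,x_i^{(i)}]$ also has $L^2$ norm at most $9G$.

For $i\in I_k$, every point of $[x_i,\hat w]$ differs from $x^k$ by $\sum_{l\in B(k,2T)}t_l\pi_l\delta_l$ with $t_l\in[0,1]$. This vector has norm at most $4D\nu_k$. The mean value theorem therefore gives

$$\sum_i\tilde f(\hat w;z_i)=\underbrace{\sum_i\tilde f(x_i;z_i)}_{T_1}+\underbrace{\sum_k\pi_k\Big\langle\sum_{i\in I_k}\nabla\tilde f(x^k;z_i),\delta_k\Big\rangle}_{T_2}+T_3,$$

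where

$$|T_3|\le\sum_k\pi_k|I_k|\cdot2L(4D\nu_k)^\alpha\cdot4D\le\frac{32D^2}H\sum_k\pi_k|I_k|\nu_k^\alpha.$$

**(1) The term $T_1$.** The vector $x_i^{(i)}$ has the law of $x_i$ and is independent of $z_i$. Hence $\mathbb E\tilde f(x_i;z_i)=\mathbb E[f(x_i^{(i)};z_i)-f(x_i;z_i)]$. Cauchy–Schwarz and (9) give

$$|\mathbb ET_1|\le9G\sum_ib_i\lesssim H\sigma^2+\sigma D.$$

**(2) The term $T_2$.** For $\pi_k>0$, apply Lemma A.2, then (5) with $\nu=\nu_k$, and then (9):

$$\Big\|\sum_{i\in I_k}\nabla\tilde f(x^k;z_i)\Big\|_{L^2}\le9G\sqrt{|I_k|}+\frac{4D}H|I_k|\nu_k^\alpha+60\sigma\nu_k^\alpha.$$

Multiplying by $4D\pi_k$ and summing over $k$ bounds $\mathbb E|T_2|$. Finally, the terms of order $\sigma D$ are absorbed, because $\sigma D\le GD\sqrt{|I_k|}$. ∎

***Proof of Theorem 4.*** Apply Lemma 3 with (6), and average over $\zeta$. The uniform vector $\pi$ has $\nu_k=v_k(2T)$, which gives (3).

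For every $s\ge1$, the AM–GM inequality gives

$$GD\sqrt s\le\frac{H\sigma^2}2+\frac{3sD^2}{2H}.$$

Taking $\pi$ concentrated at $k$ and $s=|I_k|$ proves (4). Taking $s=qN$ in (3) proves the last assertion. ∎

### A.4 Implications

***Proof of Proposition 5.*** Define $a_{k,i}$ as in A.2, now with $K_s=\prod_{t=s+1}^{T-1}(P+\eta_tLI)$. The same recursion, applied pathwise to $w$, gives $\|w_k-w_k^{(i)}\|\le2G_0a_{k,i}$. Since $\min\{1,\cdot\}$ is subadditive,

$$|\operatorname{gen}(w_k)|\le\frac1N\sum_i\mathbb E\min\{1,2G_0^2a_{k,i}\}\le\frac1N\sum_{s<T}\sum_j\min\Big\{1,\frac{AK_s(k,j)}{s+1}\Big\}.$$

The matrix $K_s$ is a non-negative combination of the powers $P^t$, $t<T$, with total weight at most $(T/(s+1))^\kappa$.

For symmetric stochastic $P$ and $t\ge1$, the Carne–Varopoulos bound states that $P^t(k,j)\le2\exp(-\operatorname{dist}(k,j)^2/(2t))$ (Carne, 1985). So each of these powers gives mass at most $T^{-\kappa}$ to the complement of the ball defining $m_k$. Workers outside that ball contribute at most $A\sum_{s\ge1}s^{-1-\kappa}\le A(1+1/\kappa)$ to the double sum. Workers inside it contribute at most

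$$\int_0^\infty\min\{m_k,AT^\kappa s^{-1-\kappa}\}\,ds=\Big(1+\frac1\kappa\Big)A^{\frac1{1+\kappa}}(m_kT)^{\frac\kappa{1+\kappa}}.\qquad∎$$

### A.5 Lower bounds

***Proof of Theorem 6.*** In this proof, hidden constants depend only on $\alpha$. Put $\beta=1/(1-\alpha)$.

**(1) Scaling and truncation.** It suffices to treat $\eta=1$ and $\sigma\ge1$, and to prove the bounds with $H=T$ and $D=T^\beta$ using losses of Hölder constant at most some $C_0(\alpha)\ge1$.

Indeed, for general parameters put $a=(\eta L/C_0)^\beta$. Take such a loss $\hat f$ for $\hat\sigma=\eta\sigma/a$, which is at least 1 by the step size condition. Then $f(w;z)=(a^2/\eta)\hat f(w/a;z)$ satisfies Assumption 1, and its iterates are $a$ times those of $\hat f$. Stability scales by $a^2$ and generalization error by $a^2/\eta$. The claimed bounds scale in the same way, up to constants.

We may also postpone non-negativity and boundedness. The losses below satisfy $f(0;z)=0$ and $\|\nabla f(0;z)\|\le\sigma$, and have Hölder constant $C_1\lesssim1$. The largest iterate norm $W$ obeys $W\le T(\sigma+C_1W^\alpha)$. Hence

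$$W\le R:=\max\{2T\sigma,(2C_1T)^\beta,\sigma^{1/\alpha}\}.$$

On the ball of radius $2R$ we have $\|\nabla f\|\lesssim R^\alpha$ and $|f|\lesssim R^{1+\alpha}$. Multiply $f$ by $\gamma_{\{\|w\|\le R\},R}$. By the product rule, the gradients at two points of that ball at distance $s$ differ by $O(s^\alpha+R^{\alpha-1}s)=O(s^\alpha)$. The gradient vanishes outside radius $3R/2$, so this estimate holds globally.

Adding a constant now gives a non-negative, bounded, Lipschitz loss with the same iterates and generalization errors. In the original units, $aR\lesssim H\sigma+D+(\sigma/L)^{1/\alpha}$. This proves the last sentence of the theorem.

Let $z$ be uniform on $[M]$, and let $\mathcal E$ be the event that all $2N$ values $z_i,z_i'$ are distinct. The bounds above do not depend on $M$. As $M\to\infty$, both the complement of $\mathcal E$ and the event that a test sample occurs in $S$ contribute $o(1)$. We take $M$ large and omit these contributions. Since each claimed bound has at most three terms, it suffices to attain each term separately.

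**(2) The terms without $D$.** Take $f(\xi;z)=-\sigma\xi_z$ on $\mathbb R^M$. Then $w_k=\sigma\sum_ia_{k,i}e_{z_i}$, where $a_{k,i}$ is defined as in A.2 with $K_s=P^{T-1-s}$. Since $\sum_ia_{k,i}=T$, the generalization errors of $w_k$ and $\bar w$ equal $T\sigma^2/N$.

Put $\Lambda_1=\frac1m\sum_{t<T}\|P^t\|_F^2$ and $\Lambda_2=\frac1m\|\sum_{t<T}P^t\|_F^2$. The entries of $P$ are non-negative, so $\Lambda_2\ge\Lambda_1$. By (8),

$$\operatorname{Stab}=\frac{2\sigma^2}N\Big[\Big(1-\frac1n\Big)\Lambda_1+\frac{\Lambda_2}n\Big]\ge\frac{2\sigma^2}N\max\Big\{\Lambda_1,\frac{\Lambda_2}n\Big\}\ge\frac{\sigma^2\Lambda}N.$$

**(3) A loss that passes messages.** Let $r=\lfloor T/16\rfloor$ and $r'\in\{2r,4r\}$. For large $C_\alpha$ we have $r\ge4$. Set

$$t_2=T-r-1,\qquad t_1=t_2-1-r'\ge9r,\qquad\epsilon=(p_{\min}/2)^{\beta T},\qquad\rho=\epsilon p_{\min}^T.$$

Then $\rho\le\epsilon\le1/2$ and $\epsilon\le\rho^\alpha$.

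A *message* is a triple $(t,z,c)$ with stamp $0\le t<t_2$, sample $z\in[M]$ and code $c\subseteq[M]$. Write $w=(x,\theta,y,\xi)$, where $x$ is indexed by messages, $\theta\in\mathbb R$, $y$ is indexed by codes, and $\xi\in\mathbb R^M$. For a set $J$ of messages, define

$$A_J=\{w:\ x_\mu\ge\rho\ (\mu\in J),\quad x_\mu=0\ (\mu\notin J),\quad\theta=0,\quad y=0\}.$$

These sets are closed, convex and pairwise at distance at least $\rho$. We attach three quantities to $J$.

- $t(J)$ is one plus the largest stamp in $J$, with $t(\emptyset)=0$.
- $c(J)$ is the set of sample entries of the messages in $J$.
- $c^*(J)$ is the code of the stamp-$t_1$ message in $J$ with the smallest sample entry. Ties and undefined cases are resolved by any fixed rule.

Define

$$\psi_J(w;z)=\begin{cases}\epsilon\,x_{(t(J),z,c(J))},&t(J)<t_2,\\ \epsilon\,(\theta+y_{c^*(J)}),&t(J)=t_2,\end{cases}\qquad h(w;z)=\sum_J\gamma_{A_J,\rho}(w)\,\psi_J(w;z).$$

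Each $\psi_J$ is linear and vanishes on $A_J$. Lemma A.3 with $K=2\epsilon$ shows that $\nabla h$ has Hölder constant $O(1)$. Also $\nabla h=\nabla\psi_J$ on $A_J$, and $h$ and $\nabla h$ vanish wherever $\theta\ge\rho$.

Both losses below equal $-h$ plus terms whose gradient on the sets $A_J$ affects only $\xi$. For such a loss, the following holds for $t\le t_2$:

> Worker $k$ lies in $A_J$ at time $t$, where $J$ consists of the messages written at steps $s<t$ by the workers of $B(k,t-1-s)$. In particular, $t(J)=t$.

This follows by induction. A worker in $A_J$ with $t(J)<t_2$ *writes* one message, that is, it adds $\epsilon$ to that coordinate. Afterwards the coordinate evolves by gossip alone. For $s\le T$, the entry $P^s(k,l)$ is at least $p_{\min}^T$ if $l\in B(k,s)$, and is zero otherwise. So each coordinate is either zero or at least $\rho$, as required.

Call an index *early* if it is drawn during the first $r$ steps. Each index is early with probability $1-(1-1/n)^r\gtrsim q$. The *rank* of worker $l$ is the sample it draws at step $t_1$, and $c_l$ is the code it writes at that step. The set $c_l$ contains only training samples. Since $t_1\ge9r$, it contains all early samples stored in $B(l,8r)$.

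The *leader* of $k$ is the worker of smallest rank in $B(k,r')$. At time $t_2+1=T-r$, worker $k$ has $\theta=\epsilon$ and $y=\epsilon e_{c_l}$, where $l$ is its leader. For both losses below, $\theta\ge\epsilon$ at all workers from then on, so $h$ plays no further role.

Call $k$ *padded* if all workers of $B(k,r)$ have the same leader. Let $\mathcal P_k$ be the event that the smallest rank in $B(k,r'+r)$ occurs in $B(k,r'-r)$. On this event $k$ is padded. Given $\zeta$ and $\mathcal E$, the ranks are in uniformly random order, so

$$\Pr(\mathcal P_k\mid\zeta,\mathcal E)=\frac{v_k(r'-r)}{v_k(r'+r)}. \tag{10}$$

Let $Q_k$ count the early indices stored in $B(k,5r)$. On $\mathcal P_k$ the leader is within distance $3r$ of $k$, so its code contains all these samples. The variable $Q_k$ depends only on $\zeta$ and is at most $qNv_k(5r)$. Therefore

$$\mathbb EQ_k\gtrsim qNv_k(5r),\qquad\mathbb E\sqrt{Q_k}\ge\frac{\mathbb EQ_k}{\sqrt{qNv_k(5r)}}\gtrsim\sqrt{qNv_k(5r)}. \tag{11}$$

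**(4) Amplification.** Let $s_0=\epsilon$ and $s_{t+1}=s_t+s_t^\alpha$. Then $s_t\ge\epsilon^{\alpha^t}$, which is at least $1/e$ once $\alpha^t\beta T\log(2/p_{\min})\le1$. For large $C_\alpha$, this happens by an integer time $t\le r/4$. From then on $s_{t+1}\le4s_t$, and concavity gives

$$s_{t+1}^{1-\alpha}-s_t^{1-\alpha}\ge(1-\alpha)(s_t/s_{t+1})^\alpha\ge(1-\alpha)/4.$$

Hence

$$s_t\ge\Delta:=\big((1-\alpha)r/16\big)^\beta\qquad\text{for }t\ge r/2. \tag{12}$$

Note that $\Delta\asymp T\Delta^\alpha\asymp D$ and $\Delta^{1+\alpha}\asymp D^2/H$.

Let $\Phi(y)=\|y\|^{1+\alpha}/(1+\alpha)$. Its gradient is $(\alpha,3)$-Hölder. To see this, let $\|y\|\le\|y'\|$ and $\|y-y'\|=s$. The change in length contributes at most $s^\alpha$, and the change in direction at most $\|y\|^\alpha\min\{2,2s/\|y\|\}\le2s^\alpha$.

Both losses below contain the term $-\Phi(y)$. At $y=se_c$ with $s>0$, their remaining terms add only a non-negative multiple of $e_c$ to $y$. Suppose $k$ is padded and its leader has code $c$. Induction on $t\le r$ gives

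$$y_l^{T-r+t}\in\{se_c:s\ge s_t\}\qquad\text{for all }l\in B(k,r-t). \tag{13}$$

**(5) The terms proportional to $qD^2$.** Take $r'=2r$ and

$$f(w;z)=-h(w;z)-\Phi(y)-\Phi(\Pi_zy),$$

where $\Pi_z$ keeps the coordinates $c$ that contain $z$. The gradient at zero has norm $\epsilon\le\sigma$. From time $T-r$ on, $\theta=\epsilon$ at every worker. All vectors $y_k^t$ are non-negative and supported on codes made of training samples. For $w\in\{w_k,\bar w\}$, the generalization error is therefore $\frac1N\sum_i\mathbb E\Phi(\Pi_{z_i}y)$.

On $\mathcal P_k\cap\mathcal E$, (12) and (13) give $y_k=se_c$ with $s\ge\Delta$, and $c$ contains at least $Q_k$ training samples. Replacing any one of them makes coordinate $c$ vanish, since $c$ is no longer contained in the training set. By (10) and (11),

$$\frac1N\sum_i\mathbb E\|w_k-w_k^{(i)}\|^2\gtrsim qv_k(r)\Delta^2,\qquad\operatorname{gen}(w_k)\gtrsim qv_k(r)\Delta^{1+\alpha}.$$

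For the consensus model, suppose $l$ has the smallest rank in $B(l,4r)$. Then $l$ is the leader of every worker in $B(l,2r)$, so every worker in $B(l,r)$ is padded. Thus $\bar y_{c_l}\ge\Delta v_l(r)$. Every early sample $z_i$ stored in $B(l,8r)$ then satisfies $\|\Pi_{z_i}\bar y\|\ge\Delta v_l(r)$.

Given $\mathcal E$, the order of the ranks is independent of $\zeta$. Lemma A.4 with $s=4r$ and $\omega_l=v_l(r)^{1+\alpha}$ now yields

$$\operatorname{gen}(\bar w)\gtrsim q\Delta^{1+\alpha}V_{1+\alpha}(r).$$

**(6) The middle term for the consensus model.** For $c\ne\emptyset$, let $\phi_c=|c|^{-1/2}\sum_{z\in c}e_z\in\mathbb R^M$ and $R_c=\{w:y=se_c\text{ for some }s\ge\Delta\}$. Let $\Theta=\{w:\theta\ge\Delta\}$.

Put $b=3T\Delta^\alpha\asymp\Delta$. Let $\Psi$ be the odd function whose derivative equals $\Delta^\alpha$ on $[0,b]$, decreases linearly to zero on $[b,2b]$, and vanishes afterwards. Take

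$$f(w;z)=-h(w;z)-\Phi(y)-\Phi(\theta)-\sum_{c\ne\emptyset}\gamma_{R_c,\Delta}(w)\Psi(\langle\phi_c,\xi\rangle)-\gamma_{\Theta,\Delta}(w)\Psi(\xi_z)-\frac\sigma2\xi_z.$$

The sets $R_c$ are pairwise at distance at least $\Delta$. Apply Lemma A.3 with $K\asymp\Delta^\alpha$, once to the sum over $c$ and once to the term involving $\Theta$. This shows that $\nabla f$ has Hölder constant $O(1)$. Its norm at zero is at most $\epsilon+\sigma/2\le\sigma$.

At each step, a worker adds at most two vectors to $\xi$:

- the vector $e_z$, with a coefficient in $[\sigma/2,\sigma/2+\Delta^\alpha]$;
- at most one vector $\phi_c$, with a coefficient in $[0,\Delta^\alpha]$.

So $\xi\ge0$ throughout, and $\|\xi_k^T\|_1\ge T\sigma/2$. For all workers, times and non-empty codes,

$$0\le\langle\phi_c,\xi_l^t\rangle\le T\big(2\Delta^\alpha+\sigma/\sqrt{|c|}\big). \tag{14}$$

All values of $\Psi$ along the run are non-negative, so each gate pushes toward its own set. In particular, (13) holds, and $\theta_k^{T-r+t}\ge s_t$ for every worker.

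The gate of $R_c$ is active only when $y_c>0$, and its gradient then lies in the span of $y$ and $e_c$. By induction, $y$ is supported on codes made of training samples, and $\xi$ is supported on training samples.

We claim that, on $\mathcal P_k\cap\mathcal E$,

$$\|\xi_k^T\|_1\gtrsim\Delta\sqrt{Q_k}. \tag{15}$$

Let $c$ be the leader's code, so that $|c|\ge Q_k$. If $\sigma>\Delta^\alpha\sqrt{|c|}$, the bound $\|\xi_k^T\|_1\ge T\sigma/2$ suffices. Otherwise, (14) keeps $\langle\phi_c,\xi_l^t\rangle$ in $[0,b]$. For each integer $t\in[r/2,r)$, (12) and (13) place every worker of $B(k,r-t)$ in $R_c$ at time $T-r+t$. Each of them then adds $\Delta^\alpha\phi_c$ to $\xi$. The row $P^{r-t-1}(k,\cdot)$ is supported on these workers, so each such step contributes $\Delta^\alpha\sqrt{|c|}$ to $\|\xi_k^T\|_1$. This proves (15).

At $\bar w$ we have $\bar\theta\ge\Delta$, so the part of the loss that depends on $z$ is $-\Psi(\bar\xi_z)-\sigma\bar\xi_z/2$. It vanishes off the training set, and

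$$\Psi(\bar\xi_z)+\frac\sigma2\bar\xi_z\ge\frac{\sigma+\Delta^\alpha}4\,\bar\xi_z.$$

This inequality is immediate if $\sigma\ge\Delta^\alpha$. Otherwise it follows from (14) with $c=\{z\}$, which gives $\bar\xi_z\le b$. Combining it with (10), (11) and (15), we obtain

$$\operatorname{gen}(\bar w)\gtrsim\frac GN\,\mathbb E\|\bar\xi\|_1\gtrsim GD\sqrt{\frac qN}\cdot\frac1m\sum_k\frac{v_k(r'-r)}{v_k(r'+r)}\sqrt{v_k(5r)}.$$

By the AM–GM inequality,

$$\Big(\frac{v_k(r)}{v_k(3r)}+\frac{v_k(3r)}{v_k(5r)}\Big)\sqrt{v_k(5r)}\ge2\sqrt{v_k(r)}.$$

So at least one of the choices $r'\in\{2r,4r\}$ gives $\operatorname{gen}(\bar w)\gtrsim GD\sqrt{q/N}\,V_{1/2}(r)$.

Since $v_k(r)=v_k(T/16)$, steps (2), (5) and (6) attain every term in the theorem. ∎
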